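# The optimal rate of polynomial time contraction for MIN STEINER TREE

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A simple way to trade accuracy for time in MIN STEINER TREE is to buy part of a solution, contract it, and solve the rest exactly. Boria, Bourgeois, Escoffier and Paschos [2] do so to remove a fraction $\epsilon/3$ of the $k$ terminals while losing a factor $1+\epsilon$. With bounded costs, this gives their $O^*(2^{(1-\epsilon/3)k})$ approximation schema. The contraction can be combined with any exact algorithm, which raises two questions:

- Which fraction of the terminals can be removed in polynomial time for a loss of $1+\epsilon$?
- Where does this task become intractable?

An instance consists of a connected graph $G=(V,E)$, edge costs $c\ge 0$ and a set $S$ of $k$ terminals. We write opt for the cost of a cheapest tree spanning $S$. For $F\subseteq E$, let $\mathrm{rk}(F)$ be $k$ minus the number of components of $(V,F)$ that contain a terminal. Let $\mathrm{val}(F)$ be the least cost of an edge set that contains $F$ and connects $S$. Thus contracting $F$ removes $\mathrm{rk}(F)$ terminals, and solving the rest exactly gives total cost $\mathrm{val}(F)$. We call $F$ an *$(\epsilon,\delta)$-contraction* if
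$$\mathrm{val}(F)\le(1+\epsilon)\,\mathrm{opt}\qquad\text{and}\qquad \mathrm{rk}(F)\ge\delta(k-1).$$

Up to rounding, [2] reaches $\delta=\epsilon/3$ by an exponential search, and the cheapest edges of a minimum spanning tree on the terminals give $\delta=\epsilon/2$. Fellows et al. [7] study such reductions for several problems, including this one, under the name of $\alpha$-shrinking. Recent preprints refute the Set Cover Conjecture [5, 10], which was the usual evidence for the bound $2^k$, and solve MIN STEINER TREE in time $2^{o(|V|)}$ for integer costs of moderate length [9]. So it is desirable to base lower bounds on an assumption about polynomial time only.

We show that, unless NP = RP, **the best rate $\delta/\epsilon$ reachable in randomized polynomial time tends to exactly 2 as $\epsilon\to0$**. In Section 2, we find an $(\epsilon,2\epsilon)$-contraction with constant probability for every fixed $\epsilon<1/2$, which is six times the rate of [2]. This part adapts the algorithm and analysis of Byrka et al. [4]. In Section 3, we prove the main result: for every $\lambda>2$ and every small enough fixed $\epsilon$, finding an $(\epsilon,\lambda\epsilon)$-contraction in polynomial time implies NP = RP. This holds even for bounded costs, and even if polynomially many candidates may be returned. It is a limit on polynomial time contraction, not on the running time of arbitrary approximation algorithms.

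To our knowledge, the optimal rate was not known before. It can be determined although the best polynomial time approximation ratio remains open (see [4, 16]). The closest lower bounds concern partial or approximate NP witnesses [8, 11, 14]. From [8, 11] we take the idea of decoding a witness from partial information about its encoding. The additional difficulty here is that $F$ only has to extend to an approximate solution, and that its loss must be measured with the right constant.

## 2 Removing a fraction $2\epsilon$ of the terminals

For $C\subseteq S$, let $\mathrm{smt}(C)$ be the cost of a cheapest tree spanning $C$. We use two tools from [4]. The first combines their directed-component relaxation and Bridge Lemma with the theorem of Borchers and Du [3]. The second is their witness tree.

**Lemma 1 ([4])**

1. *For every $\eta>0$, there are an integer $r$ and a polynomial time algorithm computing weights $x_C\ge0$ on the sets $C\subseteq S$ with $2\le|C|\le r$, such that $\sum_C x_C\,\mathrm{smt}(C)\le(1+\eta)\,\mathrm{opt}$ and the following holds. For every tree $W$ on the vertex set $S$ with edge weights $\omega\ge0$,*
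$$\sum_C x_C\,\big(\omega(W)-\omega(W_C)\big)\ge\omega(W),\tag{1}$$
*where $W_C\subseteq W$ is a minimum spanning tree of $W$ after the vertices of $C$ are identified.*
2. *Let $T$ be an optimum Steiner tree. Associate with each pair of terminals its path in $T$. There is a random tree $W$ on $S$ such that, for each $e\in T$, the number $w(e)$ of edges of $W$ whose path contains $e$ satisfies $\Pr[w(e)>j]\le2^{-j}$ for all integers $j\ge0$.*

Put $\delta=2\epsilon$, and let $\eta$ be small. If $k$ is below a suitable constant, algorithm `ContractST` returns an optimum tree. Otherwise it starts from $F=\emptyset$ and repeats the following steps until at least $\delta(k-1)$ terminals have been removed:

1. Compute the weights $x_C$ for the current instance, and their sum $X$.
2. Draw $C$ with probability $x_C/X$.
3. Add to $F$ a cheapest tree spanning $C$ in the current graph, and identify the terminals of $C$.

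**Proposition 1** *For every fixed $\epsilon\in(0,1/2)$, `ContractST` runs in polynomial time and returns an $(\epsilon,2\epsilon)$-contraction with probability at least a positive constant depending only on $\epsilon$.*

**Proof.** The running time and the rank are clear. Let $\kappa+1$ be the current number of terminals, and put
$$u=1-\frac{(1-\delta)(k-1)-r}{\kappa}.$$
This quantity starts at $u_0=\delta+r/(k-1)$ and stays positive. A step decreases it by at least $(1-u)(|C|-1)/\kappa$ and by at most $O(1/k)$. Define
$$\varphi_w(u)=1-u^w+\sum_{j=1}^w\frac{u^j}{j},\qquad D_w=\varphi_w-\varphi_{w-1}=u^{w-1}\Big(1-u+\frac uw\Big).$$
Then $\varphi_0=0$, $\varphi_1=1$ and $\varphi_w'\ge0$. Moreover, $D_w$ is positive and decreasing in $w$, and
$$wD_w(u)+(1-u)\varphi_w'(u)=1\qquad(w\ge1).\tag{2}$$
Both $wD_w$ and $\varphi'_w$ are Lipschitz on $[0,(1+\delta)/2]$, uniformly in $w$.

For the analysis, we maintain a tree $W$ on the current terminals, starting with the one in Lemma 1. Its edges keep their original paths in $T$. Let
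$$\Phi=\sum_{e\in T}c(e)\,\varphi_{w(e)}(u),\qquad A=\sum_{e:\,w(e)\ge1}c(e).$$
The edges counted in $A$ connect the current terminals. Hence the current optimum is at most $A$, and $A\le\Phi$.

Consider one step. Let $I$ be the smallest interval containing $u$ and all its possible next values. Give each edge $f$ of $W$ the weight $\omega(f)=\sum_e c(e)\min_I D_{w(e)}$, where $e$ ranges over the path of $f$. Once $C$ is drawn, first update $u$ and then replace $W$ by $W_C$. Since $D_w$ decreases in $w$, the potential $\Phi$ drops by at least
$$(1-u)\frac{|C|-1}{\kappa}\sum_e c(e)\min_I\varphi'_{w(e)}\;+\;\omega(W)-\omega(W_C).$$
Apply (1) to $\omega$, and also to unit weights, for which it reads $\sum_Cx_C(|C|-1)\ge\kappa$. By (2), the expected drop is at least $(1-O(1/k))A/X$. The expected cost of the step is at most $(1+\eta)A/X$, which for large $k$ is at most $1+2\eta$ times the expected drop.

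The final potential bounds the cost of completing $F$. Summing over the steps and using the second part of Lemma 1, we get $\mathbb E[\mathrm{val}(F)]\le(1+2\eta)R(u_0)\,\mathrm{opt}$, where
$$R(u)=\sum_{w\ge1}2^{-w}\varphi_w(u)=1+2\ln\frac2{2-u}-\frac u{2-u}.$$
We have $R(0)=1$ and $R'(u)=2(1-u)/(2-u)^2<1/2$ for $u>0$, so $R(\delta)<1+\epsilon$. For small $\eta$ and large $k$, the expectation of $\mathrm{val}(F)-\mathrm{opt}$ is therefore at most $\epsilon'\,\mathrm{opt}$ for a constant $\epsilon'<\epsilon$. This variable is nonnegative, and Markov's inequality concludes the proof. □

**Remark 1** *Repeat `ContractST` a constant number of times and solve the contracted instances by [12]. For bounded integer costs, this gives a randomized $(1+\epsilon)$-approximation in time $O^*(2^{(1-2\epsilon)k})$ and polynomial space.*

## 3 Ruling out any larger rate

**Proposition 2** *For every $\lambda>2$ there is $\epsilon_0>0$ such that the following holds for every fixed $\epsilon\in(0,\epsilon_0)$. Unless NP = RP, no randomized polynomial time algorithm finds an $(\epsilon,\lambda\epsilon)$-contraction with inverse polynomial probability on every instance. This remains true for complete metric instances whose costs are integers bounded in terms of $\lambda$ and $\epsilon$.*

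Algorithms that return polynomially many candidates are covered, since one can pick a candidate at random.

In our instances, the optimum pays about 2 per terminal. It consists of small trees, each typically saving about 1 over direct connections to a root. Buying a wrong edge at a terminal destroys the saving of its tree. If each removed terminal destroys a different tree, the relative loss is about $\delta/2$. We make the trees encode a satisfying assignment of a formula, in such a way that any better contraction reveals information about this assignment.

### 3.1 From set packing to MIN STEINER TREE

Let $U$ be a set of elements with prices $\pi(x)>0$. Consider an indexed family of sets $h\subseteq U$ with $|h|\ge2$ and gains $0<g(h)\le\min_{x\in h}\pi(x)/2$. A *packing* is a subfamily of disjoint sets.

We build a graph with terminals $U\cup\{\rho\}$. Each $x\in U$ is joined to $\rho$ by a *direct edge* of cost $\pi(x)$. For each $h$, we add a tree $T_h$ with leaf set $h\cup\{\rho\}$ and new internal vertices of degree 3. Its edge at $x\in h$ costs $\pi(x)-g(h)$, and its other $|h|-1$ edges cost $g(h)$.

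A *pin* is a pair $(x,e)$, where $x\in U$ and $e$ is an edge at $x$. It is *compatible* with a packing $\mathcal P$ if $x\in h\in\mathcal P$ implies $e\in T_h$.

**Lemma 2** *Every packing $\mathcal P$ satisfies $\mathrm{opt}\le\pi(U)-g(\mathcal P)$. Given $F$ and an integer $p\le\mathrm{rk}(F)$, one can compute in polynomial time at most $2p$ pins with the following property. For some packing $\mathcal P$ with $\pi(U)-g(\mathcal P)\le\mathrm{val}(F)$, there are $p$ of these pins that have distinct elements and are compatible with $\mathcal P$.*

**Proof.** The first claim follows from $c(T_h)=\pi(h)-g(h)$.

For the second, delete edges from $F$ until it is a forest of rank exactly $p$ whose leaves are terminals. This does not increase $\mathrm{val}(F)$. Output all pins $(x,e)$ with $e\in F$. If we split $F$ at the terminals, a piece with $j\ge2$ leaves contributes $j-1$ to the rank and at most $j$ pins. So there are at most $2p$ pins.

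Take a Steiner tree $T\supseteq F$ of cost $\mathrm{val}(F)$ whose leaves are terminals, and root it at $\rho$. The sets $h$ with $T_h\subseteq T$ form a packing $\mathcal P$, because $T$ is acyclic. In each component of $F$, all terminals but at most one have their parent edge in $F$. These parent edges give $p$ compatible pins with distinct elements.

Now split $T$ at the terminals. For a piece $Q$, let $J$ be its set of terminals other than the topmost one. These sets $J$ partition $U$. A direct edge costs at least $\pi(J)$. Any other piece is a subtree of some $T_h$ with $2|J|-1+d$ edges, where $d$ is its number of vertices of degree 2. Hence
$$c(Q)\ge\sum_{x\in J}\big(\pi(x)-2g(h)\big)+(2|J|-1+d)\,g(h)=\pi(J)+(d-1)\,g(h).$$
Since $d=0$ only when $Q=T_h$, summing gives $c(T)\ge\pi(U)-g(\mathcal P)$. □

### 3.2 Building the instance

**Constants.** Put $\lambda'=(\lambda+2)/2$ and $\beta=(\lambda-2)/(4\lambda)$, so that $\lambda'/\lambda=1-2\beta$. Fix a rational $\eta\in(0,1/2)$ with $2\big(\frac{1+\eta}{1-\eta}\big)^2<\lambda'$. For a power of two $t$, let
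$$q=t^2,\qquad\Delta=20\,t\log_2q,\qquad D=3\Delta+1.$$
We take $t$ so large that
$$t^3>12\Delta^2/\eta\qquad\text{and}\qquad 3D+2\le\beta q/4.\tag{3}$$
Fix an integer $L_0$ with $(1+\eta)^{L_0}\ge D$. Throughout this section, $K,K',K_0,K_1$ and $\alpha$ are positive constants that depend on $\lambda$ but not on $\epsilon$. The values of $K$ and $K'$ may change between uses.

Let $\mathbb F$ be the field with $q$ elements, and let $\xi_0,\dots,\xi_{3\Delta}\in\mathbb F$ be distinct. Let $\Sigma$ be the set of univariate polynomials over $\mathbb F$ of degree less than $2t$, which we call *labels*. Fix nonzero $\mathbb F_2$-linear maps $\ell_1,\dots,\ell_\Delta:\mathbb F\to\mathbb F_2$ such that
$$\text{every nonzero }P\in\Sigma\text{ has }\ell_j(P(\xi_j))=1\text{ for at least }t\text{ indices }j.\tag{4}$$
Random maps will do. Indeed, $P$ has fewer than $2t$ roots, so by Hoeffding's inequality it violates (4) with probability at most $e^{-(\Delta-2t)/8}<q^{-2t}=1/|\Sigma|$.

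**The code.** Let $\Psi$ be a formula with $\nu$ variables and length polynomial in $\nu$, where $\nu$ is large. Put $m=\lceil\log_2\nu\rceil$ and $Y=\mathbb F^m\times\mathbb F^m$. The construction also takes as input $m\times m$ matrices $A_1,\dots,A_\mu$ over $\mathbb F$, for some $\mu\le\nu$. A string $u\in\{0,1\}^\mu$ is encoded by the function
$$f_u:Y\to\mathbb F,\qquad f_u(y_1,y_2)=y_1^{\mathsf T}\Big(\sum_l u_lA_l\Big)y_2.$$

A *curve* is a map $\gamma:\mathbb F\to Y$ whose coordinates are polynomials of degree less than $t$. There are $N=|Y|^t$ curves, which is polynomial in $\nu$. The values of a uniformly random curve at any $t$ distinct points are independent and uniform.

If $\Psi$ has exactly one satisfying assignment, we write $f$ for the encoding of its first $\mu$ bits. We then call $f\circ\gamma\in\Sigma$ the *true label* of $\gamma$, and of every node attached to $\gamma$ below.

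**Lemma 3** *In polynomial time one can build a positive multiple $n$ of $qN$ and a system of binary constraints on at most $3n$ variables, with domain sizes and degrees at most $K_0$. To each curve are attached $n/N$ variables with domain $\Sigma$, called nodes of level 0. If $\Psi$ has exactly one satisfying assignment, then:*

1. *some assignment satisfies all constraints and gives every node its true label;*
2. *every partial assignment that violates no constraint and omits $d$ variables gives their true label to all but at most $K_0d$ nodes.*

**Proof.** We use an assignment tester [6, Section 9] (see also [1]). In polynomial time, it turns a Boolean circuit into binary constraints on the input bits and on auxiliary variables over a fixed alphabet. An accepted input extends to a satisfying assignment. An input at relative distance $\theta$ from all accepted inputs violates a fraction $\Omega(\theta)$ of the constraints under every extension.

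Apply it to the circuit that reads an assignment of $\Psi$ and one label per curve, and checks that the assignment satisfies $\Psi$ and that the labels are those of the encoding of its prefix. This circuit accepts exactly one input. Group the bits of each label into one variable. Since $\nu\le N$, a fraction $\theta$ of false labels forces a fraction at least $\theta/K$ of violated constraints.

Repeat each constraint $qN$ times, and let $n$ be the resulting number of constraints. As in [13], replace each variable by one copy per occurrence. Give each label variable $n/N$ further copies, which are the nodes. Join the copies of each variable by equality constraints along a bounded degree graph with edge expansion at least 1. The first property is clear.

For the second, complete the partial assignment arbitrarily. It then violates $d'=O(d)$ constraints. By expansion, at most $2d'$ copies differ from the plurality value of their variable. The plurality values therefore violate at most $3d'$ of the $n$ repeated constraints, and a fraction at most $3Kd'/n$ of the plurality labels are false. So at most $d+2d'+3Kd'$ nodes lack their true label. □

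**Levels and cells.** Let $L$ be an integer, fixed below. For $1\le i\le L$, create $n_i=2^in$ *nodes of level $i$*, attached in equal numbers to the curves. Nodes have *ports*:

- a node of level $i\ge1$ has a side port $0$ and input ports $1,\dots,\Delta$;
- a node of level $i<L$, including level 0, has output ports $\Delta+1,\dots,3\Delta$.

Port $j$ of a node attached to $\gamma$ has *base point* $\gamma(\xi_j)$. A *cell* has a base point and $q$ *seats*, indexed by $\mathbb F$. For $1\le i\le L$ and each $y\in Y$, *layer $i$* contains the following cells with base point $y$. Their seats receive ports with base point $y$.

- There are $n_i/(q|Y|)$ side cells, which receive the side ports of level $i$.
- For each $1\le j\le\Delta$, there are $2n_i/(q|Y|)$ cells of type $j$. Their seats $s$ with $\ell_j(s)=1$ receive the ports $j$ of level $i$. Their other seats receive the ports $\Delta+j$ and $2\Delta+j$ of level $i-1$.

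In each case, $n_i/|Y|$ ports are assigned to as many seats. We use independent, uniformly random bijections.

**Sets.** Each cell $z$ contributes $q$ elements $(z,\zeta)$, for $\zeta\in\mathbb F$. So layer $i$ has $(2\Delta+1)n_i$ elements. For every node $v$ and label $P$, we create a set $h(v,P)$. For each port $j$ of $v$, placed at seat $s$ of cell $z$, this set contains
$$(z,\;s+P(\xi_j)).$$

The other variables of Lemma 3 also get one set per value. The sets of all variables of that lemma, including the nodes of level 0, are the *core sets*. We add *core elements* to them. Each variable has two core elements, which lie in all its sets. Each pair of values forbidden by a constraint has one, which lies in the two corresponding sets. Disjoint core sets thus describe a partial assignment that violates no constraint.

The core elements and the elements of layer 1 are called *top elements*. There are at most $K_1n$ of them.

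**Gains and prices.** Put $g_i=(1+\eta)^{L-i}$ for $0\le i\le L$, and take $K_0$ to be an integer. Core sets have gain $K_0g_0$, and sets of level $i\ge1$ have gain $g_i$. Top elements have price $2K_0g_0$, and elements of layer $i\ge2$ have price $2g_{i-1}$. The requirements of Section 3.1 are met.

Let $L$ be the least integer with $\epsilon2^L\ge K_1/\beta$, and put $p=\lceil\lambda\epsilon|U|\rceil$. Since $|U|\ge2^Ln$, there are at most $\beta p$ top elements. Also $p\le Kn$, whereas $L\to\infty$ as $\epsilon\to0$. Summing geometric series gives
$$|U|\ge(2\Delta+1)(2^{L+1}-2)\,n,\qquad \pi(U)\le 2\,\frac{1+\eta}{1-\eta}\,(2\Delta+1)2^{L+1}n+K(1+\eta)^Ln.$$
Let $\alpha$ be the constant of Lemma 4 below. We choose $\epsilon_0<1/\lambda$ so small that every $\epsilon<\epsilon_0$ gives $L>L_0$ and
$$\frac{1+\eta}{1-\eta}\,\pi(U)\le\lambda'|U|,\qquad \epsilon\,\pi(U)\le\frac{\alpha g_0n}{8t},\qquad 9p\le\alpha\, n_{L-L_0+1}.\tag{5}$$
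The first inequality follows from the choice of $\eta$. In the other two, the left side is at most $Kn$, while the right side divided by $n$ tends to infinity with $L$.

For fixed $\epsilon$, the instance has polynomial size, and its costs scale to bounded integers.

### 3.3 Analyzing nearly optimal packings

The *port graph* is the bipartite multigraph on nodes and cells with one edge for each port.

**Lemma 4** *There is $\alpha>0$ such that, for fixed $L$, the following holds with probability $1-o(1)$ as $\nu\to\infty$. For every $1\le i\le L$, consider a subgraph of the port graph with $\sigma\le\alpha n_i$ vertices, whose cells lie in layers $i,\dots,i+L_0-1$ and whose nodes have degree at most $t$. Then it has at most $3\sigma/2$ edges.*

**Proof.** Only nodes of levels $i-1,\dots,i+L_0-1$ matter. We bound the expected number of such subgraphs with $\sigma$ vertices and $\tau=\lceil3\sigma/2\rceil$ edges.

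Number the vertices. There are at most $2^\sigma$ ways to decide which are cells. There are at most $\binom{D\sigma^2}{\tau}\le(2D\sigma)^\tau$ ways to choose the edges with their port indices, which are distinct at each node. Each actual cell can be chosen in at most $Kn_i$ ways, and this prescribes the base points of all the chosen ports. By the independence property of curves, a node of degree $d\le t$ can then be chosen in at most $Kn_i|Y|^{-d}$ ways.

A random bijection on $M\ge n_i/|Y|$ ports sends $l$ given ports to prescribed cells with probability at most
$$\frac{q^l}{M(M-1)\cdots(M-l+1)}\le\Big(\frac{eq}{M}\Big)^l\le\Big(\frac{3q|Y|}{n_i}\Big)^l.$$
The powers of $|Y|$ cancel. After division by $\sigma!$, and provided that $6Dq\alpha\le1$, the expectation is at most
$$\Big(\frac{2eKn_i}{\sigma}\Big)^\sigma\Big(\frac{6Dq\sigma}{n_i}\Big)^\tau\le\Big(K'\sqrt{\sigma/n_i}\Big)^\sigma.$$
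For small $\alpha$ this is at most $2^{-\sigma}$, and it tends to 0 for each fixed $\sigma$. Its sum over $\sigma$ and $i$ is therefore $o(1)$. □

Suppose now that $\Psi$ has exactly one satisfying assignment. The *true set* of a node is the one given by its true label, and its other sets are *false*. The true sets, together with the core sets of the satisfying assignment in Lemma 3, form a packing $\mathcal P^*$.

In $\mathcal P^*$, an element $(z,\zeta)$ of a cell with base point $y$ is covered by the node at seat $\zeta-f(y)$. We call this node the *owner* of the element. Given another packing $\mathcal P$, a node is *absent* if its true set is not in $\mathcal P$. The next lemma says that almost all the gain of the absent nodes is lost.

**Lemma 5** *Assume that $\Psi$ has exactly one satisfying assignment and that the conclusion of Lemma 4 holds. Let $\mathcal P$ be a packing with $\Lambda:=g(\mathcal P^*)-g(\mathcal P)\le\alpha g_0n/(8t)$, and let $a_i$ be its number of absent nodes of level $i$. Then*
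$$\sum_{i=1}^Lg_ia_i\le\frac{1+\eta}{1-\eta}\,\Lambda.$$

**Proof.** For $i\ge1$, let $b_i$ be the number of false sets of level $i$ in $\mathcal P$. Every set of level $i$ contains one of the $n_i$ elements of the side cells of layer $i$. Hence $d_i:=a_i-b_i\ge0$. Let $d_0$ be the number of variables of Lemma 3 that have no set in $\mathcal P$. Then
$$\Lambda=K_0g_0d_0+\sum_{i\ge1}g_id_i,$$
and Lemma 3 gives $g_0a_0\le\Lambda$.

We claim that $a_{i-1}\le\alpha n_i/(4t)$ implies $b_i\le\eta a_{i-1}$. Suppose not, and select $b=\lfloor\eta a_{i-1}\rfloor+1$ false sets of level $i$ in $\mathcal P$. Let $h(v,P)$ be one of them, and let $P^*$ be the true label of $v$. If input port $j$ of $v$ is at seat $s$, the corresponding element of $h(v,P)$ is owned by the node at seat $s+(P-P^*)(\xi_j)$ of the same cell. By (4), for at least $t$ indices $j$, this seat holds an output port of level $i-1$. The owner is then absent, since $\mathcal P$ is a packing.

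We obtain $tb$ *conflicts*, each consisting of an input port and an output port in the same cell. Their output ports are distinct, because their elements are distinct. For each node of level $i$, keep only the conflicts at its $t$ most used input ports. Then, for each node of level $i-1$ with more than $t$ remaining conflicts, keep only $t$ of them. The number $H$ of surviving conflicts satisfies
$$H\ge tb\cdot\frac t\Delta\cdot\frac t{2\Delta}>\frac{6b}\eta,$$
by (3).

Consider the subgraph formed by their ports. It has $C\le H$ cells and at least $H+C$ edges, since each of its cells also contains an input port. It has at most $b+a_{i-1}\le2b/\eta$ nodes, all of degree at most $t$. Its number of vertices is at most $(t+2)(a_{i-1}+1)\le\alpha n_i$ for large $n$. Lemma 4 gives $H+C\le\frac32(C+2b/\eta)$, and hence $H\le6b/\eta$. This contradiction proves the claim.

Now suppose that $g_{i-1}a_{i-1}\le2\Lambda$, which is true for $i=1$. Then $a_{i-1}\le\alpha(1+\eta)^{i-1}n/(4t)\le\alpha n_i/(4t)$, and the claim yields
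$$g_ia_i\le g_id_i+\eta\,g_{i-1}a_{i-1}\le2\Lambda.$$
By induction this holds for all $i\ge1$. Summing the first inequality over $i$ gives $(1-\eta)\sum_{i\ge1}g_ia_i\le\Lambda+\eta g_0a_0\le(1+\eta)\Lambda$. □

### 3.4 Decoding a contraction

Algorithm `Predict` turns an edge set $F$ into guesses about the values of $f$. It does not know $f$.

1. If $\mathrm{rk}(F)<p$, fail. Otherwise compute the pins of Lemma 2, and discard those at top elements.
2. Let $Z$ be the set of cells in the last $L_0$ layers that contain the element of a remaining pin. Set $Z'=Z$, and repeat the following while $Z'\neq\emptyset$.

   (a) Find a cell of $Z'$ in which at most $3D$ seats are held by nodes with two or more ports in $Z'$. Fail if there is none.

   (b) Mark these seats, and remove the cell from $Z'$.
3. For each remaining pin $((z,\zeta),e)$, call a seat of $z$ *suspect* if it is marked, or if it is held by a node $v$ such that $e\in T_{h(v,P)}$ for some $P$. Output the base point $y$ of $z$ with the list $B=\{\zeta-s: s\text{ is suspect}\}$.

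A node holds at most two seats of a cell. So the output consists of at most $2p$ pairs $(y,B)$, counted with multiplicity, each with $|B|\le3D+2$. A function $f':Y\to\mathbb F$ *passes* if `Predict` does not fail and $f'(y)\in B$ for at least $\beta p$ of these pairs.

**Lemma 6** *Assume that $\Psi$ has exactly one satisfying assignment and that the conclusion of Lemma 4 holds. If $F$ is an $(\epsilon,\lambda\epsilon)$-contraction, then $f$ passes.*

**Proof.** Step 1 succeeds because $k-1=|U|$. In Step 2, at most $3|Z'|$ nodes have two or more ports in $Z'$. Otherwise there would be a subgraph with $4|Z'|+1\le9p$ vertices, $6|Z'|+2$ edges and all nodes of degree 2, contrary to Lemma 4 and (5). These nodes hold at most $3D|Z'|$ seats, so Step 2 succeeds.

Every node holds at most one unmarked seat in $Z$. Indeed, of any two of its seats, one whose cell is removed first gets marked.

Let $\mathcal P$ be the packing given by Lemma 2. We have
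$$\pi(U)-g(\mathcal P)\le\mathrm{val}(F)\le\mathrm{opt}+\epsilon\,\mathrm{opt}\le\pi(U)-g(\mathcal P^*)+\epsilon\,\pi(U),$$
so $\Lambda\le\epsilon\pi(U)$. By (5) and Lemma 5,
$$\sum_{i\ge1}g_ia_i\le\lambda'\epsilon|U|\le(1-2\beta)\,p.\tag{6}$$

Consider the $p$ compatible pins with distinct elements. At most $\beta p$ of them are discarded. Call one of the others a *miss* if its pair has $f(y)\notin B$, that is, if the seat of its element's owner is not suspect. In that case, the edge of the pin is not in the tree of the owner's true set. By compatibility, the owner is absent. Its level is at least 1, since the element is not a top element.

An absent node of level $i$ accounts for at most $g_i$ misses. If $i\le L-L_0$, this is because it owns at most $D\le g_i$ elements. Otherwise all its ports lie in the last $L_0$ layers, and each miss needs a different unmarked seat in $Z$. It then accounts for at most $1\le g_i$ misses.

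By (6), there are at most $(1-2\beta)p$ misses. At least $\beta p$ pairs therefore satisfy $f(y)\in B$. □

Next we show that few encodings can pass. The argument is the usual one for the Johnson bound, and it needs no assumption on $\Psi$, on $F$ or on the random bijections.

**Lemma 7** *There is $M_0=M_0(\lambda,\epsilon)$ such that, for large $\nu$, the following holds. Let $\mathcal L\subseteq\{0,1\}^\mu$ be such that $\sum_l(u_l-u'_l)A_l$ has rank greater than $m/4$ for all distinct $u,u'\in\mathcal L$. Then $f_u$ passes for at most $M_0$ strings $u\in\mathcal L$.*

**Proof.** We work in $\mathbb R^{Y\times\mathbb F}$. Let $\chi_u(y,\zeta)=\mathbf 1[f_u(y)=\zeta]-1/q$. A bilinear form of rank $r$ vanishes on a fraction $1/q+(1-1/q)q^{-r}$ of $Y$. Hence $\|\chi_u\|^2\le|Y|$, and $\langle\chi_u,\chi_{u'}\rangle\le|Y|q^{-m/4}$ for distinct $u,u'\in\mathcal L$.

Let $\psi(y,\zeta)$ be the number of output pairs $(y,B)$ with $\zeta\in B$. At most $|U|/|Y|$ cell elements have any given base point, and each has degree at most $1+q|\Sigma|$ in the Steiner instance. The entries of $\psi$ are thus at most $K|U|/|Y|$, and their sum is at most $2p(3D+2)$. So $\|\psi\|^2\le K'p|U|/|Y|$.

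If $f_u$ passes, then (3) gives
$$\langle\psi,\chi_u\rangle\ge\beta p-2p(3D+2)/q\ge\beta p/2.$$
Suppose that $M\ge1$ strings pass. Applying the Cauchy–Schwarz inequality to $\psi$ and the sum of their vectors, we get
$$(M\beta p/2)^2\le K'p|U|\,\big(M+M^2q^{-m/4}\big).$$
Since $p\ge\lambda\epsilon|U|$, this implies $1/M\ge\beta^2\lambda\epsilon/(4K')-q^{-m/4}$, which bounds $M$ for large $\nu$. □

**Proof of Proposition 2.** Suppose that such an algorithm exists. If it only accepts complete metric instances, we run it on the metric closure, whose costs are still bounded, and replace each returned edge by a shortest path. The optimum is the same in both graphs, the rank does not decrease, and val does not increase.

By Valiant and Vazirani [15], NP = RP follows if we can find, in randomized polynomial time, the satisfying assignment of a formula $\Psi$ that has exactly one. By adding variables fixed by unit clauses, we may assume that $\nu$ is large and that the length of $\Psi$ is polynomial in $\nu$. On our instances, the algorithm then succeeds with probability at least $\nu^{-a}$ for some integer constant $a$.

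Start with the list containing only the empty string. For $\mu=1,\dots,\nu$, proceed as follows.

1. Extend each string of the list by 0 and by 1, and call the result $\mathcal L$.
2. Draw $A_1,\dots,A_\mu$ uniformly at random. Reject if the rank condition of Lemma 7 fails.
3. Repeat $2\nu^{a+1}$ times: build the instance with fresh bijections, run the algorithm, and apply `Predict` to its output.
4. Keep the strings $u\in\mathcal L$ for which $f_u$ passes at least once.

At the end, test whether a string of the list satisfies $\Psi$.

By Lemma 7, at most $2M_0\nu^{a+1}$ strings survive each round, so the running time is polynomial. For distinct $u,u'$, the matrix $\sum_l(u_l-u'_l)A_l$ is uniformly random. At most $q^{m^2/2}$ matrices have rank at most $m/4$, as each factors through dimension $\lfloor m/4\rfloor$. The probability of ever rejecting in Step 2 is therefore at most $\nu^{O(1)}q^{-m^2/2}=o(1)$.

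If $\Psi$ has exactly one satisfying assignment, Lemmas 4 and 6 show that the encoding of its prefix passes each repetition with probability at least $\nu^{-a}/2$. The prefix is thus lost in a given round with probability at most $e^{-\nu}$. So the assignment is found with probability $1-o(1)$. □
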